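# Pinning control of networks: uncomputable critical gains and the limits of dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pinning control of undirected networks of identical nodes, and ask for which control gains *some* network, with *some* choice of pinned nodes, has a stable target solution. If the node-to-node and input-to-node couplings coincide, a master stability function gives the infimum of these gains. If they differ, simultaneous block diagonalization (SBD) leaves driven blocks that can be large. We show that, for suitably constructed nodes, no computable bound on the block dimension is enough. Our main result is that a set of gains bounded away from zero arises from a computable node if and only if it is effectively open. The node can be linear with rational coefficients, or a smooth three-dimensional oscillator with nonlinear couplings. For one fixed node the critical gain is uncomputable, and as it is approached, every driven block of every stable network outgrows all computable bounds. We also prove that existence of a stable network is undecidable for rational linear nodes with diagonal 0/1 couplings, both for arbitrary nonnegative weights and for unweighted networks of maximum degree three.

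> The master stability function allows one to study an oscillator once and draw conclusions about every network built from it. One would like a similar tool when the controller acts through a different coupling than the network does. Here we prove that no general tool of this kind exists. With two couplings, stability can force the network to contain a solution of a Diophantine equation. The weakest control that works on some network may then be a number that no algorithm can compute.

## I. INTRODUCTION

In pinning control, feedback applied to some of the nodes steers a whole network to a target trajectory. If the feedback and the network links use the same coupling function, the linearized dynamics splits into equations of the dimension of one node, all described by one master stability function (MSF) [1,2]. The region where the MSF is negative can have several components [3], but it is determined by a single pinned node.

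Panahi, Lodi, Storace and Sorrentino [4] studied the case of two different coupling functions. Building on earlier uses of SBD [5,6], they separated the stability problem into scalar undriven blocks and matrix-valued driven blocks. In their experiments on complex networks, the critical control gain was set by one large driven block, the quotient controllable block. They noted that small blocks would be preferable, and left the optimal selection of the pinned nodes open. Large blocks had also been found numerically in random networks [7].

These findings leave room for a substantial improvement. Even if a typical network has a large block, the best performance of a given oscillator might be attained, or approximated, on networks with small blocks. A search through blocks of limited dimension would then replace the MSF.

We rule this out. Call a gain admissible if it stabilizes the target on some undirected network. For a computable node, an exhaustive search lists rational intervals whose union is the set of admissible gains. We prove that, for sets bounded away from zero, this is the only restriction (Theorem 1). For one fixed node, we deduce a lower bound on the dimension of all driven blocks that exceeds every computable function (Theorem 2). These two results use networks of unbounded degree. If the node is part of the input, undecidability persists for maximum degree three and diagonal couplings (Theorem 3).

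Many control problems are known to be hard or undecidable [8], and input selection in a given system is NP-hard [9]. We know of no earlier undecidability result for pinning control. The closest algebraic result is due to Drescher, Netzer and Thom [10], who showed that it is undecidable whether a formula in matrix variables holds for at least one matrix size. They also discuss exact matrix relations that force integer eigenvalues. Stability is an open condition, so here integers have to be recovered from strict inequalities with a fixed tolerance, and the matrices have to come from a Laplacian and a pinning matrix. The form of our characterization is modeled on that of Hochman and Meyerovitch for entropies [11]. An uncomputable threshold based on Chaitin's constant appears in a quantum setting in [12].

Section II defines the problem, and Sec. III treats equal couplings and the general upper bound. The construction has three steps: from gain sets to matrix inequalities (Sec. IV), from matrices to networks (Sec. V), and from inequalities to node dynamics (Sec. VI). Section VII proves the main results, Sec. VIII deals with sparse networks, and Sec. IX concludes.

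## II. PROBLEM DEFINITION: THE GAIN SET OF A NODE

We use the model of [4],
$$
\dot x_i=F(x_i)+\sum_{j=1}^N L_{ij}G(x_j)+\gamma r_i\,[H(x_t)-H(x_i)],\qquad i=1,\dots,N, \tag{1}
$$
where $x_i\in\mathbb R^m$, the target satisfies $\dot x_t=F(x_t)$, and $\gamma>0$ is the gain.

**Definition 1. Network.** A network is a pair $(L,R)$. Here $L$ is the Laplacian (adjacency minus degree) of a connected undirected graph with $N\ge1$ nodes and nonnegative weights, and $R=\operatorname{diag}(r_i)$ is a 0/1 matrix marking $s\ge1$ pinned nodes. The network is unweighted if all its edges have weight one. We write $Q=\gamma R$.

**Definition 2. Node.** A node consists of $F,G,H$ and the target. It is *computable* if the three Jacobians along the target are computable functions of time with a common computable period. It is *rational linear* if $F,G,H$ are linear maps with rational matrices and $x_t=0$. Rational linear nodes are computable.

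**Definition 3. Gain set and critical gain.** A network is *stable* if the linearization of Eq. (1) about the target has a negative maximum Lyapunov exponent. The gain set $\Gamma$ of a node is the set of $\gamma>0$ at which some network is stable. The critical gain is $\gamma^*=\inf\Gamma$.

**Definition 4. Effectively open set.** A set of reals is effectively open if it is the union of a computably enumerable family of open intervals with rational endpoints. A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and inequalities between symmetric matrices refer to quadratic forms.

## III. STABILITY ANALYSIS

We group the perturbations by internal variable, so that each of the $m$ variables becomes a vector in $\mathbb R^N$. The linearization is
$$
\dot\xi=[DF(x_t)\otimes I+DG(x_t)\otimes L-DH(x_t)\otimes Q]\,\xi. \tag{2}
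$$
This equation makes sense for any real symmetric $L,Q$ of equal size, and we call such a pair stable when Eq. (2) is.

**Definition 5. Blocks.** A block $(\hat L,\hat R)$ is the restriction of $(L,R)$ to a nonzero common invariant subspace. It is *driven* if $\hat R\ne0$.

The orthogonal complement of such a subspace is also invariant. Hence $\hat L$ is symmetric, $\hat R$ is an orthogonal projection, and every block of a stable network is stable. The definition covers the blocks of any SBD, finest or not.

The quotient controllable (qc) block of [4] is the controllable part of the restriction to vectors that are constant on the equitable clusters. We only need that it contains the constant vector $\mathbf 1$. Indeed, it contains $R\mathbf 1$, and therefore the projection $(s/N)\mathbf 1$ of this vector on $\ker L$.

**Lemma 1.** *Let $H=G$. If $\Gamma\neq\emptyset$, then $\gamma^*$ is the infimum of the gains that stabilize a single pinned node. It is computable for a computable node, and algebraic for a rational linear node.*

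*Proof.* As in [2], diagonalizing $Q-L$ reduces Eq. (2) to equations $\dot\zeta=(DF-\mu DG)\zeta$. Let $\mathcal S$ be the open set of $\mu>0$ for which this equation is stable. Taking $N=1$ gives $\mathcal S\subset\Gamma$. In a stable network, the least eigenvalue of $Q-L$ lies in $(0,\gamma s/N]$ and belongs to $\mathcal S$. Thus $\gamma^*=\inf\mathcal S$.

Suppose $\gamma^*>0$, and let $\mathcal M(\mu)$ be the monodromy matrix. The computable entire function $\det(I-\mathcal M(\mu)\otimes\mathcal M(\mu))$ vanishes at $\gamma^*$ but nowhere on $\mathcal S$. So $\gamma^*$ is an isolated zero of a computable function, and is computable. In the rational linear case, use the polynomial $\det(J_\mu\otimes I+I\otimes J_\mu)$ with $J_\mu=DF-\mu DG$. ∎

**Lemma 2.** *The gain set of a computable node is effectively open.*

*Proof.* Stability survives small changes of the positive weights, so networks with rational weights suffice. For each of them, the monodromy matrix $\mathcal M(\gamma)$ is a computable function of $\gamma$, by Picard iteration. Stability means that $\|\mathcal M(\gamma)^j\|<1$ for some $j$. Thus $\Gamma$ is the union of a computable list of effectively open sets. ∎

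## IV. GAIN SETS THROUGH STRICT MATRIX INEQUALITIES

**Definition 6. System.** A system is a finite list of polynomials $g_i(\gamma,Z)$ with rational coefficients, in a scalar $\gamma$ and in noncommuting unknowns $Z_1,\dots,Z_k$ and their transposes. A *solution at $\gamma$* is a tuple of real square matrices, of any common positive size, with $\|g_i(\gamma,Z)\|<1$ for all $i$.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [13], with the variables shifted. For every computably enumerable set $\mathcal D$ of pairs of integers $\ge2$, there is an integer polynomial $\Phi$ such that a pair $x_1,x_2\geq 2$ lies in $\mathcal D$ exactly when $\Phi(x_1,\dots,x_r)=0$ for some integers $x_3,\dots,x_r\ge2$.

**Lemma 3.** *For each effectively open $U\subset(0,\infty)$ there is a system with the following properties.*

*(a) If $\gamma\in U$ and $\varepsilon>0$, there are integer matrices with $\|g_i(\gamma,Z)\|<\varepsilon$ for all $i$.*

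*(b) If the system has a solution at $\gamma>0$, then $\gamma\in U$.*

The idea is to halve an eigenvalue repeatedly until it reaches 1, reading one binary digit at each step. There are only logarithmically many steps, so a polynomial weight suppresses the accumulated error.

*Proof.* Let $\mathcal D$ be the set of pairs of integers $x_1,x_2\ge2$ such that
$$
\left[\frac{x_1-2}{x_2},\frac{x_1+2}{x_2}\right]\subset U.
$$
By compactness, $\mathcal D$ is computably enumerable. Take $\Phi$ as above. Let $\Delta\ge1$ bound its degree, and let $|\Phi|_1$ be the sum of the absolute values of its coefficients. Set
$$
c=80r+\Delta+1,\qquad t_0=100+\Delta2^\Delta|\Phi|_1 .
$$

For $i=1,\dots,2r$, the unknowns are $W_{i1},\dots,W_{i4}$ and three *ladder matrices* $S_{ib}$, $b\in\{0,1,*\}$. Define
$$
C_i=I+\sum_{l=1}^4W_{il}W_{il}^T,\qquad X_j=C_{2j-1}+C_{2j},\qquad M=(t_0+\gamma)I+\sum_{j=1}^rX_j .
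$$
Put $\psi_0(x)=2x$, $\psi_1(x)=2x+1$ and $\psi_*(x)=1$. The *relations* are the following polynomials, for all $i,j,b$:
$$
\sum_bS_{ib}S_{ib}^T-I, \tag{3a}
$$
$$
C_iS_{ib}-S_{ib}\psi_b(C_i), \tag{3b}
$$
$$
S_{i*}(C_i-I), \tag{3c}
$$
$$
X_jS_{ib}-S_{ib}X_j. \tag{3d}
$$
The system consists of
$$
M^cf,\qquad [M^c,S_{ib}],\qquad [M^c,X_j],\qquad 2\Phi(X_1,\dots,X_r),\qquad \gamma X_2-X_1, \tag{4}
$$
where $f$ runs over the relations. The factors in each monomial of $\Phi$ are ordered arbitrarily.

*Part (a).* We may assume $\varepsilon<1$. By Dirichlet's approximation theorem, there are integers $x_1,x_2$ with $|\gamma x_2-x_1|<\varepsilon$ and $x_2$ arbitrarily large. Since $U$ is open, we may take $(x_1,x_2)\in\mathcal D$. Complete this pair to a zero $x$ of $\Phi$ with all $x_j\geq2$.

We work on $\bigotimes_j\mathbb R^{x_j-1}$, with the matrices of index $2j-1$ and $2j$ acting on the $j$-th factor. On that factor, set
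$$
C_{2j-1}=\operatorname{diag}(1,\dots,x_j-1),\qquad C_{2j}=x_jI-C_{2j-1}.
$$
The four-square theorem supplies diagonal integer matrices $W_{il}$ with these values of $C_i$.

For $i\in\{2j-1,2j\}$, let $u_l$ be the coordinate vector of the factor with $C_iu_l=lu_l$. Let $S_{i*}$ be the projection on $u_1$. For $b=0,1$, put $S_{ib}u_l=u_{2l+b}$ if $2l+b<x_j$, and $S_{ib}u_l=0$ otherwise.

Every integer $\ge2$ is uniquely of the form $2l+b$ with $l\ge1$, so (3a) vanishes. Relations (3b) and (3c) vanish by construction. The matrices $X_j=x_jI$ and $M$ are scalar. Hence every polynomial in (4) vanishes except the last, which equals $(\gamma x_2-x_1)I$.

*Part (b), error bounds.* Given a solution, put
$$
\tau=\|M\|,\qquad \eta=\tau^{-c},\qquad \Theta=\eta M^c .
$$
Then $\|\Theta\|=1$, $C_i\ge I$, and $\|C_i\|,\|X_j\|,\gamma+t_0\le\tau$. By (4),
$$
\|\Theta f\|,\ \|[\Theta,S_{ib}]\|,\ \|[\Theta,X_j]\|\le\eta,\qquad \|f\|\le t_0^{-c}\le0.01 .
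$$
Let $\sigma_-=\sqrt{0.33}>1/2$ and $\sigma_+=\sqrt{1.01}<2$. Relation (3a) gives $\|S_{ib}\|\le\sigma_+$. It also gives $0.99\|Y\|^2\le\sum_b\|YS_{ib}\|^2$ for every matrix $Y$. So for every $Y$ and $i$ there is a $b$ with
$$
\|YS_{ib}\|\ge\sigma_-\|Y\|. \tag{5}
$$

Set $\ell_0=6\lceil\log_2(2\tau)\rceil$ and $\ell=2r\ell_0$. Since $(2\sigma_-/\sigma_+)^6>2$ and $2^{\ell_0}\le(4\tau)^6\le\tau^8$, we have
$$
(2\sigma_-/\sigma_+)^{\ell_0}\ge2\tau,\qquad
\rho:=(\ell+2)12^\ell\eta\le2^{5\ell}\eta\le\tau^{-\Delta-1}. \tag{6}
$$

If $u$ is a product of $l$ ladder matrices, then
$$
\|\Theta uf\|\le\|u\|\,\|\Theta f\|+\|[\Theta,u]\|\,\|f\|\le(2^l+l2^{l-1})\eta\le3^l\eta .
$$
Call $\alpha ufu'$ an *error term* if $|\alpha|\le2^\ell$, $f$ is a relation, and $u,u'$ are products of ladder matrices of total length at most $\ell$. Every error term $E$ satisfies $\|\Theta E\|\le6^\ell\eta$.

For $v=S_{ib_1}\cdots S_{ib_l}$ with $l\le\ell$, moving $C_i$ to the right by (3b) gives
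$$
C_iv=v\,\varphi(C_i)+(\text{a sum of }l\text{ error terms}),\qquad \varphi=\psi_{b_1}\circ\cdots\circ\psi_{b_l}. \tag{7}
$$
The coefficient of the error created at each letter is the slope of the affine map accumulated before it.

*Part (b), the descent.* We build a word $w=w_1\cdots w_{2r}$ one letter at a time. At stage $i$, append a letter $S_{ib}$ satisfying (5), where $Y$ is $\Theta$ times the current word. The subword $w_i$ ends at the first letter with $b=*$.

We claim that each stage ends within $\ell_0$ letters. Otherwise, let $i$ be the first stage that does not, let $u=w_1\cdots w_{i-1}$, and let $v$ consist of the next $\ell_0$ letters. None has $b=*$, so $\varphi(C_i)\ge2^{\ell_0}I$ in (7). Multiplying (7) on the left by $\Theta u$, we obtain
$$
(2\sigma_-)^{\ell_0}\|\Theta u\|\le\|\Theta uv\,\varphi(C_i)\|
\le\tau\sigma_+^{\ell_0}\|\Theta u\|+\ell6^\ell\eta .
$$
Divide by $\sigma_+^{\ell_0}\|\Theta u\|\ge2^{-\ell}$. By (6), this gives $2\tau\le\tau+\rho$, a contradiction. Thus $w$ has length at most $\ell$, and $\|\Theta w\|\ge2^{-\ell}$.

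*Part (b), reading the integers.* In the product $X_jw$, move $X_j$ through $w_1\cdots w_{2j-1}$ by (3d). The last letter passed is $S_{2j-1,*}$, so (3c) lets us replace $X_j$ by $I+C_{2j}$. Then apply (7) to $w_{2j}$. This subword ends with $b=*$, so its map $\varphi$ is a constant positive integer.

It follows that $X_jw-x_jw$ is a sum of at most $\ell+1$ error terms, for some integer $x_j\ge2$. Commuting $X_j$ with $\Theta$ gives
$$
\|(X_j-x_jI)\Theta w\|\le(\ell+2)6^\ell\eta\le\rho\|\Theta w\|.
$$
A leading left singular vector $y$ of $\Theta w$, of unit length, therefore satisfies $\|(X_j-x_jI)y\|\le\rho$ for all $j$. In particular, $x_j\le2\tau$.

Replace the factors of each monomial by scalars one at a time, starting from the right. This yields
$$
\|\Phi(X)y-\Phi(x)y\|\le|\Phi|_1\,\Delta(2\tau)^{\Delta-1}\rho\le\tfrac14 .
$$
Since $\|\Phi(X)\|<1/2$, the integer $\Phi(x)$ is zero, and so $(x_1,x_2)\in\mathcal D$. Finally, $|\gamma x_2-x_1|\le1+(\gamma+1)\rho\le2$. By the definition of $\mathcal D$, we conclude that $\gamma\in U$. ∎

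## V. MATRIX INEQUALITIES THROUGH NETWORKS

For a polynomial $h$ in two noncommuting letters, let $h^*$ be obtained by reversing every word. On symmetric matrices, $h^*$ evaluates to the transpose of $h$.

### A. The layered graph

**Lemma 4.** *Given $k$, one can compute rational polynomials $z_1,\dots,z_k$ in $L,R$, all of whose words begin and end with $R$, with the following property. For any square integer matrices $Z_1,\dots,Z_k$ of equal size, there is an unweighted graph with pinned nodes, possibly disconnected, such that:*

*(a) on the pinned nodes, $z_j(L,R)=Z_j\otimes I$;*

*(b) $R-L\ge K^{-2}I$, where $K=4k+6$;*

*(c) the maximum degree is at most three if the $Z_j$ are signed permutation matrices.*

*Proof.* Choose $b\ge1$ and write $Z_j=\sum_{i=1}^bZ_j^{(i)}$, where the summands have entries in $\{0,\pm1\}$. We use the anticommuting matrices behind the signed hypercube of [14],
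$$
J_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(b-i)},\qquad J_iJ_l+J_lJ_i=2\delta_{il}I .
$$
Set $Y_0=\sum_iI\otimes J_i$ and $Y_j=\sum_iZ_j^{(i)}\otimes J_i$. Then
$$
Y_0Y_j+Y_jY_0=2Z_j\otimes I. \tag{8}
$$

An index of these matrices consists of an index of $Z_j$ and a string of $b$ bits. Let $P$ project on the indices whose string has even parity, and let $P'=I-P$. Since $J_i$ flips exactly the $i$-th bit, each $Y_j$ has entries in $\{0,\pm1\}$ and exchanges the two parities.

The positive and negative parts of $PY_jP'$ and $P'Y_jP$ define four simple bipartite graphs on the index set. In terms of their Laplacians,
$$
Y_j=P(\Lambda_{4j+1}-\Lambda_{4j+2})P'+P'(\Lambda_{4j+3}-\Lambda_{4j+4})P,\qquad j=0,\dots,k. \tag{9}
$$

Take $n=4k+5$ copies of the index set, called layers, and join corresponding nodes of consecutive layers. For $l<n$, place the graph of $\Lambda_l$ in layer $l$. Attach one pendant node to each even node of layer $n$. Pin layer 1. The diagonal submatrices of $L$ on the layers are
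$$
\Lambda_1-I,\quad \Lambda_2-2I,\ \dots,\ \Lambda_{n-1}-2I,\quad -I-P. \tag{10}
$$

We recover them by the block Lanczos recursion
$$
V_0=0,\quad V_1=R,\quad B_l=V_l^*LV_l,\quad V_{l+1}=LV_l-V_lB_l-V_{l-1}.
$$
By induction, for $1\leq l\le n$, the matrix $V_l$ copies layer 1 onto layer $l$ and vanishes on the other nodes. So $B_l$ is the $l$-th matrix in (10), placed on the pinned nodes. Every word of $B_l$ begins and ends with $R$. With $R$ serving as the identity, Eqs. (8)–(10) express $Z_j\otimes I$ by a polynomial that depends only on $j$ and $k$. This proves (a).

The graph is covered by disjoint paths of at most $K$ nodes, each starting at a pinned node. On one such path, the Cauchy–Schwarz inequality gives
$$
\sum_lv_l^2\le K^2\Big[v_1^2+\sum_l(v_{l+1}-v_l)^2\Big].
$$
Summing over the paths proves (b). For signed permutation matrices, take $b=1$. Each layer then carries a matching, which proves (c). ∎

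### B. The polynomial $q$

Equation (2) involves $Q=\gamma R$ rather than $\gamma$ and $R$ separately. The next lemma accounts for this.

**Lemma 5.** *Given a system and a rational $\delta\in(0,1]$, one can compute a rational $a>0$, an integer $d$, and a rational polynomial $q=\sum_ih_i^*h_i$ in $L,Q$ without constant term, with the following properties.*

*(a) If a block contains $\mathbf 1$ and $aI+\hat L-\gamma\hat R<0$, then $\gamma>a$.*

*(b) If $\gamma>a$ and a driven block satisfies $\|q(\hat L,\gamma\hat R)\|<1$, then the system has a solution at $\gamma$ of size $\operatorname{rank}\hat R$.*

*(c) For every $\gamma\ge\delta$ and every tuple $Z$ of integer matrices, there is an unweighted network with*
$$
aI+L-Q\le-aI,\qquad \|q(L,Q)\|\le(\gamma/a)^{2d}\sum_i\|g_i(\gamma,Z)\|^2 .
$$
*Its maximum degree is at most three if $Z$ consists of signed permutation matrices.*

*Proof.* Set $a=\delta/(2K^2)$. In $g_i$, replace $Z_j$, $Z_j^T$ and the identity by $z_j$, $z_j^*$ and $R$, respectively, and call the result $\tilde g_i$. Each of its monomials is a multiple of $\gamma^ew(L,R)$, with $w$ beginning with $R$. Let $d$ bound the number $o(w)$ of letters $R$ in all these words. For any projection $R$,
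$$
\gamma^{d+e}w(L,R)=Q^{\,d+e-o(w)}\,w(L,Q).
$$
Hence $(\gamma/a)^d\tilde g_i=h_i(L,Q)$ for a rational polynomial $h_i$ that does not depend on $\gamma$. This defines $q$.

For (a), evaluating the quadratic form at $\mathbf 1$ gives $aN-\gamma s<0$.

For (b), let $Z_j$ be the restriction of $z_j(\hat L,\hat R)$ to the range of $\hat R$. Then $(\gamma/a)^d\|g_i(\gamma,Z)\|=\|h_i(\hat L,\gamma\hat R)\|<1$.

For (c), take the graph of Lemma 4. It satisfies $Q-L\ge\delta(R-L)\ge2aI$ and the stated bound on $q$. Both bounds pass to any connected component, and every component contains a pinned node. ∎

## VI. TESTING THE POLYNOMIAL THROUGH THE NODE DYNAMICS

**Definition 7. Testing node.** Let $q,a$ be as in Lemma 5. A node *tests* $(q,a)$ if every stable pair of symmetric matrices satisfies
$$
\|q(L,Q)\|<1,\qquad aI+L-Q<0, \tag{11}
$$
and a symmetric pair is stable whenever
$$
\|q(L,Q)\|<1-e^{-a},\qquad aI+L-Q\le-aI. \tag{12}
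$$

Write $q=\sum_w\kappa_ww$ as a combination of words. Note that $q(L,Q)\ge0$ for every symmetric pair.

### A. A linear node

**Lemma 6.** *Some rational linear node tests $(q,a)$.*

*Proof.* Pad the words with identity letters to a common length $\ell$, so that $w=w_\ell\cdots w_1$ with $w_l\in\{I,L,Q\}$. With $y_{w,0}=y_0$, consider
$$
\dot y_{w,l}=-y_{w,l}+w_ly_{w,l-1}\quad(1\le l\le\ell),\qquad
\dot y_0=-y_0+\sum_w\kappa_wy_{w,\ell}, \tag{13}
$$
$$
\dot z=(aI+L-Q)z. \tag{14}
$$
These equations have the form (2) with constant rational Jacobians.

A number $\lambda\ne-1$ is an eigenvalue of (13) exactly when $(\lambda+1)^{\ell+1}$ is an eigenvalue of $q(L,Q)$. The largest real part of an eigenvalue is thus $\|q(L,Q)\|^{1/(\ell+1)}-1$. Stability of (13) and (14) is therefore equivalent to (11), which follows from (12). ∎

### B. A three-dimensional oscillator

The linear node has many variables. Along a periodic orbit, three variables can be reused instead. We adapt the method of Ben-Or and Cleve for evaluating formulas with three registers [15].

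**Lemma 7.** *Some computable node with smooth $F,G,H:\mathbb R^3\to\mathbb R^3$ tests $(q,a)$. Its target is an unstable periodic orbit of $F$.*

*Proof.* We first choose the monodromy matrix. Put $p=\frac12\big(q(L,Q)+e^{aI+L-Q}\big)>0$ and
$$
\mathcal M=e^{L-Q}\oplus\frac12\begin{pmatrix}I+p&p\\I&I\end{pmatrix}. \tag{15}
$$
For $\mu>0$, the matrix $\left(\begin{smallmatrix}1+\mu&\mu\\1&1\end{smallmatrix}\right)$ has determinant 1 and trace $2+\mu$. Its spectral radius is below 2 exactly when $\mu<1/2$. Hence $\mathcal M$ has spectral radius below 1 exactly when
$$
\|q(L,Q)+e^{aI+L-Q}\|<1,
$$
since this inequality also implies $L-Q<0$. It implies (11) and follows from (12). For $L=Q=0$, the spectral radius exceeds 1, so the target of an isolated node will be unstable.

*Factoring $\mathcal M$.* Number the three variables $0,1,2$. For $i\ne j$, let $E_{ij}(X)$ be the block identity matrix with $X$ added in position $(i,j)$. Then $E_{ij}(X)E_{ij}(Y)=E_{ij}(X+Y)$ and, for distinct $i,j,k$,
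$$
E_{ij}(XY)=E_{ik}(X)E_{kj}(Y)E_{ik}(X)^{-1}E_{kj}(Y)^{-1}. \tag{16}
$$
Applying these identities recursively writes $E_{12}(q/2)$ as a product of factors $E_{ij}(\kappa L)$ and $E_{ij}(\kappa Q)$, with rational $\kappa$. We expand each inverse as the reversed product of the inverse factors. Every factor with $(i,j)\ne(1,2)$ is then paired with its inverse.

With $\mathcal E=\operatorname{diag}(I,e^{aI+L-Q},I)$, we have
$$
\mathcal M=\operatorname{diag}\big(e^{L-Q},\tfrac12I,\tfrac12I\big)\;E_{12}(q/2)\;\mathcal E\,E_{12}(I/2)\,\mathcal E^{-1}\;E_{21}(I).
$$
Thus $\mathcal M=\mathcal M_n\cdots\mathcal M_1$, where
$$
\mathcal M_l=\exp(A_l\otimes I+B_l\otimes L-C_l\otimes Q).
$$
The $3\times3$ matrices $A_l,B_l,C_l$ are computable and do not depend on $(L,Q)$. Row 0 and column 0 of each $A_l$ vanish. By the pairing,
$$
\sum_l(B_l)_{20}=\sum_l(C_l)_{20}=0. \tag{17}
$$

*Periodic coefficients.* Take a standard smooth bump function $\chi$ supported in $(0,2\pi/n)$ with integral 1, and put $\beta=\chi+\chi''$. Then
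$$
\int\beta(t)\,dt=1,\qquad \int\beta(t)\cos t\,dt=\int\beta(t)\sin t\,dt=0. \tag{18}
$$
Define $A(t)=\sum_l\beta(t-2\pi(l-1)/n)A_l$, extended with period $2\pi$, and define $B(t)$ and $C(t)$ in the same way. The pulses have disjoint supports, so the equation
$$
\dot\xi=[A(t)\otimes I+B(t)\otimes L-C(t)\otimes Q]\xi \tag{19}
$$
has monodromy matrix $\mathcal M$.

*The functions $F,G,H$.* Near the unit circle, use the coordinates
$$
x=((1+y_1)\cos\theta,\ (1+y_1)\sin\theta,\ y_2).
$$
On the circle, the coordinate vectors are $e_0=(-\sin\theta,\cos\theta,0)$, $e_1=(\cos\theta,\sin\theta,0)$ and $e_2=(0,0,1)$. Define $F$ by
$$
\dot\theta=1,\qquad \dot y_i=\sum_{j=1}^2A_{ij}(\theta)y_j,
$$
and let the target be $\theta=t$, $y=0$. Put
$$
G=\int_0^\theta\sum_{i=0}^2B_{i0}(u)e_i(u)\,du+\sum_{i=0}^2\sum_{j=1}^2B_{ij}(\theta)\,y_j\,e_i(\theta).
$$
The integral over a full turn vanishes, by (18) for $i=0,1$ and by (17) for $i=2$. So $G$ is single-valued. Define $H$ in the same way from $C$. Extend $F,G,H$ to $\mathbb R^3$ by a smooth cutoff equal to 1 near the circle.

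Along the target, $DG\,e_j=\sum_iB_{ij}e_i$ and $DH\,e_j=\sum_iC_{ij}e_i$. In the periodic frame $e_0,e_1,e_2$, Eq. (2) is therefore Eq. (19). ∎

## VII. THE CRITICAL GAIN AND THE DIMENSION OF THE DRIVEN BLOCKS

**Theorem 1.** *For a set $U\subset(0,\infty)$ bounded away from zero, the following are equivalent.*

*(i) $U$ is effectively open.*

*(ii) $U$ is the gain set of a rational linear node.*

*(iii) $U$ is the gain set of a smooth computable node with $m=3$ whose target is an unstable periodic orbit.*

*The nodes in (ii) and (iii) can be chosen so that every $\gamma\in U$ stabilizes an unweighted network, while at positive $\gamma\notin U$ no network has a stable qc block.*

*Proof.* Lemma 2 shows that (ii) and (iii) each imply (i).

Assume (i), and choose a rational $\delta\in(0,1]$ with $U\subset[\delta,\infty)$. Take the system of Lemma 3, the pair $(q,a)$ of Lemma 5, and the node of Lemma 6 or Lemma 7.

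If $\gamma\in U$, apply Lemma 3(a) with $\varepsilon$ sufficiently small. Lemma 5(c) gives an unweighted network satisfying (12), which is stable.

Conversely, suppose that the qc block of some network is stable at $\gamma$. This block contains $\mathbf 1$, is driven, and satisfies (11). By Lemma 5(a,b), the system has a solution at $\gamma$. Lemma 3(b) gives $\gamma\in U$. ∎

**Corollary 1.** *In each of the classes (ii) and (iii), the finite positive critical gains are exactly the positive upper semicomputable numbers. Each class also contains a fixed node for which it is undecidable whether a given integer gain belongs to $\Gamma$.*

*Proof.* The infimum of a nonempty effectively open subset of $(0,\infty)$ is upper semicomputable. Conversely, for upper semicomputable $\alpha>0$, apply Theorem 1 to $U=(\alpha,\infty)$. For the last statement, take $U=\bigcup_{n\in\mathcal K}(n-\frac12,n+\frac12)$, where $\mathcal K$ is a computably enumerable, undecidable set of positive integers. ∎

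**Remark 1.** The last part of Theorem 1 shows that the difficulty is already present in the qc block. Examining only this block, as the experiments in [4] suggest, leaves the gain sets of these nodes unchanged.

We now turn to the block dimensions. Chaitin's constant $\Omega\in(0,1)$ is the limit of a computable increasing sequence of rationals, and any prefix-free program for its first $n$ binary digits has length at least $n-O(1)$ [16].

**Theorem 2.** *Each of the classes (ii) and (iii) contains a fixed node with $\Gamma=(2-\Omega,\infty)$ and the following property. For every computable $f:\mathbb N\to\mathbb N$ and all sufficiently large $n$, every driven block $(\hat L,\hat R)$ of every network that is stable at a gain $\gamma<\gamma^*+2^{-n}$ satisfies*
$$
\operatorname{rank}\hat R>f(n).
$$
*In particular, the dimension of each driven block and the number of pinned nodes both exceed $f(n)$.*

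*Proof.* Use the construction of Theorem 1 with $U=(2-\Omega,\infty)$. Let $\gamma_j$ be the infimum of the positive gains at which the system of Lemma 3 has a solution of size at most $j$. By Lemma 3(b), $\gamma_j\ge\gamma^*$. For given $j$, this set of gains is defined by a first-order formula over the reals with rational coefficients. Tarski's decision procedure [17] therefore computes $\gamma_j$, when finite, to any prescribed precision.

Suppose that the conclusion fails at $n$, for some network and one of its driven blocks. The network and the block are both stable, so both satisfy (11). Lemma 5(a), applied to the whole network, gives $\gamma>a$. Lemma 5(b), applied to the block, then gives
$$
\gamma^*\le\gamma_{f(n)}<\gamma^*+2^{-n}.
$$
From $n$ alone we can thus compute $\Omega=2-\gamma^*$ to within $2^{1-n}$. A bounded number of further bits specifies its first $n$ digits. These digits then have a prefix-free program of length $O(\log n)$, which is possible for only finitely many $n$. ∎

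**Remark 2.** Stable unweighted networks exist at every gain above $\gamma^*$, so the bound is not vacuous. No choice of weights, symmetries or pinned nodes produces even one small driven block in a stable network near $\gamma^*$. When $H=G$, by contrast, a single node approaches the critical gain (Lemma 1).

## VIII. APPLICATION TO SPARSE NETWORKS WITH DIAGONAL COUPLINGS

The preceding networks can have large degrees, and the couplings connect different internal variables. The simulations in [4] use diagonal 0/1 coupling matrices. We show that undecidability also occurs with such couplings and with bounded degree.

**Lemma 8.** *Given $(q,a)$ as in Lemma 5, one can compute a rational linear node with diagonal 0/1 matrices $G,H$ such that every stable symmetric pair satisfies (11), and a symmetric pair is stable whenever*
$$
q(L,Q)=0,\qquad aI+L-Q<0,\qquad -6I\le L\le0,\qquad 0\le Q\le I. \tag{20}
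$$

*Proof.* The node is a direct sum of four components. The first is Eq. (14). The next two are
$$
\dot u=(X-2I)u-9v,\qquad \dot v=u+v,
$$
with $X=L$ and with $X=-Q$. For an eigenvalue $\mu$ of $X$, the corresponding $2\times2$ matrix has trace $\mu-1$ and determinant $\mu+7$. These two components are therefore stable exactly when the spectra of $L$ and $-Q$ lie in $(-7,1)$. This holds under (20), and in both directions we may now assume $\|L\|,\|Q\|\le7$.

For the fourth component, pad the words to length $\ell$ as in Lemma 6, and fix an integer $\omega\ge14$. Replace each letter by a filter with input $u$ and two variables $y,y'$. In every case $\dot y'=-\omega y'+\omega u$, and the rest of the filter is as follows.

| Letter | Equation for $y$ | Output |
|---|---|---|
| $L$ | $\dot y=-\omega y+Ly+\omega u$ | $\omega(y-y')$ |
| $Q$ | $\dot y=-\omega y-Qy+\omega u$ | $\omega(y'-y)$ |
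| $I$ | $\dot y=-\omega y+\omega y'$ | $y$ |

Connect the filters of each word in series, with input $y_0$ and final output $o_w$. Close the loop by $\dot y_0=-\omega y_0+2\omega\sum_w\kappa_wo_w$. In all four components, $L$ and $-Q$ couple a variable only to itself, with coefficient 0 or 1. So $G$ and $H$ have the required form.

For $\operatorname{Re}\lambda\ge0$, set
$$
h=\frac{\omega}{\lambda+\omega},\qquad
L_\lambda=L\Big(I-\frac{L}{\lambda+\omega}\Big)^{-1},\qquad
Q_\lambda=Q\Big(I+\frac{Q}{\lambda+\omega}\Big)^{-1}.
$$
The filters have no eigenvalues in this half-plane, and their transfer functions are $h^2L_\lambda$, $h^2Q_\lambda$ and $h^2I$. Hence $\lambda$ is an eigenvalue of the loop exactly when 1 is an eigenvalue of
$$
\Psi(\lambda)=2h^{2\ell+1}q(L_\lambda,Q_\lambda).
$$
We have $|h|\le1$ and $\|L_\lambda-L\|,\|Q_\lambda-Q\|\le98/\omega$. From $q$ alone we can thus compute $\omega$ such that $\|q(L_\lambda,Q_\lambda)-q(L,Q)\|\le1/4$ throughout the half-plane.

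If $q(L,Q)=0$, then $\|\Psi(\lambda)\|\le1/2$, and the loop is stable. Suppose instead that $\|q(L,Q)\|\ge1$. For real $\lambda\ge0$, the matrix $\Psi(\lambda)$ is symmetric and positive semidefinite. Its largest eigenvalue is at least $3/2$ at $\lambda=0$ and tends to zero as $\lambda\to\infty$. It equals 1 at some $\lambda>0$, so the loop is unstable. ∎

We combine this lemma with a theorem of Bowen, Chapman and Vidick [18, Theorem 1.1], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [19].

A *game* has a finite set of questions $x$, answer sets $\{0,1\}^{n_x}$, a probability distribution on pairs of questions, and a list of rejected quadruples $(x,y,u,v)$ with $(x,y)$ in its support. A *strategy* assigns to each question orthogonal projections $P^x_u$ with $\sum_uP^x_u=I$, on a common finite-dimensional space. It answers $(u,v)$ to $(x,y)$ with probability equal to the normalized trace of $P^x_uP^y_v$. We use the following part of their theorem.

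> There is an algorithm that turns a Turing machine into a game with these properties. If the machine halts, there is a strategy that is never rejected, in which the $P^x_u$ are the joint eigenprojections, for the eigenvalues $(-1)^{u_i}$, of commuting signed permutation involutions $Z_{x1},\dots,Z_{xn_x}$. If the machine does not halt, every strategy is rejected with probability at least $1/2$.

**Theorem 3.** *There is an algorithm that turns a Turing machine into a rational linear node with diagonal 0/1 matrices $G,H$, with the following properties.*

*(a) If the machine halts, some unweighted network of maximum degree at most three is stable at $\gamma=1$.*

*(b) If the machine does not halt, no network is stable at any gain.*

*Proof.* Construct the game, and introduce unknowns $Z_{xi}$. Put
$$
Y_x=\sum_{i=1}^{n_x}2^{i-1}(Z_{xi}+Z_{xi}^T),\qquad t_u=\sum_{i=1}^{n_x}2^i(-1)^{u_i}.
$$
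For fixed $x$, the $t_u$ are distinct integers. Let $\pi^x_u$ be their Lagrange interpolation polynomials, and set $\varepsilon=4^{-\max_xn_x}/10$.

Compute a rational $\kappa$ so large that, for every $x$, the inequality $|\kappa\prod_u(t-t_u)|<1$ forces a real $t$ to satisfy $|t-t_v|<1/2$ for some $v$, with $|\pi^x_u(t)-\delta_{uv}|\le\varepsilon$ for all $u$. Consider the system
$$
\kappa\prod_u(Y_x-t_uI)\quad\text{for each }x,\qquad
\varepsilon^{-1}\pi^x_u(Y_x)\pi^y_v(Y_y)\quad\text{for each rejected }(x,y,u,v).
$$
Apply Lemma 5 with $\delta=1$, and then Lemma 8.

Suppose that the machine halts. Signed permutation involutions are symmetric, so the given strategy satisfies $\pi^x_u(Y_x)=P^x_u$. Two orthogonal projections whose product has zero trace have zero product. Hence all polynomials of the system vanish. Lemma 5(c) gives a network of maximum degree at most three, whose Laplacian spectrum therefore lies in $[-6,0]$. It satisfies (20) at $\gamma=1$, which proves (a).

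Conversely, suppose that some network is stable. By Lemma 8 and Lemma 5(a,b), the system has a solution. Let $P^x_u$ be the spectral projection of $Y_x$ for the interval $(t_u-\frac12,t_u+\frac12)$. These projections form a strategy, and $\|P^x_u-\pi^x_u(Y_x)\|\le\varepsilon$. For every rejected quadruple,
$$
\|P^x_uP^y_v\|\le\varepsilon+\varepsilon+(1+\varepsilon)\varepsilon\le4\varepsilon .
$$
The rejection probability is at most $4^{\max_xn_x}\cdot4\varepsilon=0.4$. So the machine halts, which proves (b). ∎

## IX. CONCLUSION

With equal couplings, the best gain over all undirected networks is determined by a single node. With different couplings, any effectively open set bounded away from zero can be the gain set, already for three-dimensional oscillators. For the nodes of Theorem 2, approaching the critical gain requires driven blocks larger than any computable bound. The reduction of [4] therefore cannot be developed into a general algorithm that finds the critical gain from the node alone.

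These results concern the choice of a network. Stability of a given network with rational data and a rational linear node remains decidable. Our nodes are built for the purpose, and we make no claim about the Rössler system or about directed networks. It remains open whether the undecidability of Theorem 3 can be obtained with one fixed node and only the gain as input, and how small the dimension of the linear node in Corollary 1 can be.
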